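# Constant capacitated lot sizing with batch costs: polynomial time for step-wise concave costs and $\mathcal O(T^{14/3})$ time for non-speculative linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot sizing over $T$ periods with a constant capacity $P$, setup costs, and a fixed cost for each batch of constant size $B$. Akbalik and Rapine solved this problem in time $\mathcal O(T^6)$, and in time $\mathcal O(T^4)$ when $P$ is a multiple of $B$, for linear production costs that give no motive to produce early. They left open the complexity for step-wise concave costs. We show that this case is polynomial. With concave storage and backlogging costs, and no condition on how costs vary over time, it is solved in time $\mathcal O(T^6\log^2T)$. The bound becomes $\mathcal O(T^6)$ if production costs are step-wise linear. We then consider step-wise linear production costs and linear holding costs, with no speculative motive, non-increasing batch costs and no backlogging. In this case we lower the two known bounds from $\mathcal O(T^6)$ to $\mathcal O(T^{14/3})$ and from $\mathcal O(T^4)$ to $\mathcal O(T^3)$.

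**keywords:** capacitated lot sizing, step-wise costs, dynamic programming, Monge matrices.

## 1 Introduction

In the capacitated lot sizing problem (CLSP), known demands must be met at minimum production and storage cost, with a bound on the output of each period. When goods are processed in batches or shipped in trucks, each batch started incurs a charge on top of the setup cost. This gives the CLSP with step-wise costs (CLSP-SW). Its production cost has about $P/B$ discontinuities, a number that can be exponential in the size of the input.

Akbalik and Rapine (2008, 2012) gave polynomial algorithms for a constant capacity and a constant batch size. Their dominance properties come from postponing production. They therefore need linear unit costs, and they need later production never to be more expensive, setups aside. The 2008 paper ends by asking whether the problem is NP-hard for step-wise concave costs. We improve their result in two directions.

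- **Generality (Theorem 1).** The problem is polynomial for step-wise concave production costs and concave storage costs that vary arbitrarily over time, with or without backlogging. The time is $\mathcal O(T^6\log^2T)$, and $\mathcal O(T^6)$ for step-wise linear production costs. A wider class, which includes truckload discounts, is solved in time $\mathcal O(T^8\log T)$.
- **Speed (Theorem 2).** Under the assumptions of Akbalik and Rapine, and with linear holding costs, the problem is solved in time $\mathcal O(T^{14/3})$. The time is $\mathcal O(T^3)$ if $P$ is a multiple of $B$.

For non-linear concave holding costs we match their running times under weaker assumptions, but we do not reduce them.

Section 2 reviews earlier work and Section 3 states the model. Section 4 proves dominance properties for general costs. Sections 5 and 6 prove Theorems 1 and 2, and Section 7 concludes.

## 2 State of the art

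We first discuss capacitated models without batches, and then models with batches. Brahimi et al. (2017) give a broader survey.

The CLSP is NP-hard when capacities vary over time (Florian et al., 1980). For a constant capacity and concave costs, Florian and Klein (1971) obtain an $\mathcal O(T^4)$ algorithm by cutting the horizon at the dates of zero stock. Van Hoesel and Wagelmans (1996) reach $\mathcal O(T^3)$ with linear holding costs. Kırca (1990) runs a dynamic program on a set of candidate values for the cumulative production. Mehiri et al. (2026) give conditions on the production bounds under which such a set has polynomial size, for concave costs. Section 5 uses a dynamic program of this type.

For piecewise concave production costs with $m$ stationary breakpoints, Koca et al. (2014) give an $\mathcal O(T^{2m+3})$ algorithm. Ou (2017) obtains $\mathcal O(T^{m+2}\log T)$ for linear pieces. Papadopoulos (2026) obtains $\mathcal O(T^{m+2}\alpha(T))$ for concave pieces, where $\alpha$ is the inverse Ackermann function. He uses Monge matrix searching, which Aggarwal and Park (1993) had applied to lot sizing, and our Lemma 1 is the same device. These bounds are not polynomial for CLSP-SW, where $m=\lceil P/B\rceil$.

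Batch costs go back to Lippman (1969). Li et al. (2004) and Hwang (2010) combine them with setup or concave costs, for uncapacitated production. Pochet and Wolsey (1993) and Van Vyve (2007) treat constant batches without an additional setup cost, and the latter allows a bound on the number of batches in each period. When setups, batch costs and a capacity are all present, the best bounds we know of are those of Akbalik and Rapine (2008, 2012). We borrow from them the idea of cutting the horizon at the dates where the stock is less than one batch.

## 3 Problem formulation

Period $t\in\{1,\dots,T\}$ has a demand $d_t\ge0$. *Date* $t$ is the end of period $t$, and date $0$ is the start of the horizon. For a production vector $x$ we write

$$D_t=\sum_{i\le t}d_i,\qquad X_t=\sum_{i\le t}x_i,\qquad s_t=X_t-D_t .$$

A *planning* is a vector $x\in[0,P]^T$ with $X_T=D_T$. We seek a planning that minimizes $\sum_t\big(c_t(x_t)+h_t(s_t)\big)$. We assume $0<B\le P$ and set

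$$q=\lfloor P/B\rfloor,\qquad Q=qB,\qquad r=P-Q\in[0,B).$$

**Production.** We consider three classes of costs $c_t:[0,P]\to\mathbb R$, each contained in the next.

- *Step-wise linear:* $c_t(x)=f_t\mathbf 1_{\{x>0\}}+p_tx+b_t\lceil x/B\rceil$, with $f_t,b_t\ge0$.
- *Step-wise concave:* $c_t(x)=g_t(x)+b_t\lceil x/B\rceil$, with $b_t\ge0$ and $g_t$ concave on $[0,P]$. The setup cost is part of $g_t$.
- *Batch-concave:* $c_t$ is concave on each closed interval $[iB,(i+1)B]\cap[0,P]$, $i\in\mathbb Z$, and

$$c_t(x-B)+c_t(x+B)\le 2c_t(x)\qquad\text{for }B\le x\le P-B. \tag{1}$$

The last class contains the truckload discount costs $g_t(x)+\lfloor x/B\rfloor\,\ell_t(B)+\ell_t(x\bmod B)$, where $\ell_t$ is concave on $[0,B]$ and $\ell_t(0)=0$.

**Storage.** Each $h_t$ is finite and concave on $[0,\infty)$. If backlogging is allowed, $h_t$ is also finite and concave on $(-\infty,0]$. Otherwise $h_t(s)=+\infty$ for $s<0$.

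We assume that a planning of finite cost exists, which is checked in time $\mathcal O(T)$. In particular $D_T\le TP$. A concave function on a closed interval is lower semicontinuous, so the optimal plannings form a non-empty compact set. Arithmetic operations, integer parts, comparisons and cost evaluations take unit time.

## 4 Dominance properties

In the model of Akbalik and Rapine, a period that starts with positive stock can be assumed to produce either $P$ or a multiple of $B$. This fails for general costs.

**Example 1.** Take $T=2$, $d=(1,4)$, $B=2$, $P=4$, $b=(1,10)$ and $p=(0,1)$, with no other cost. The cost is $12+x_2$ for $1\le x_2\le2$, and it exceeds $22$ for $x_2>2$. The only optimum is $x=(4,1)$. Its second period starts with 3 units in stock and produces half a batch.

We replace postponement by exchanges that can be made in both directions.

**Definition 1.** Date $t$ is a *regeneration point* if $s_t=0$, and a *low point* if $|s_t|<B$. Two consecutive low points $k<l$ delimit the *sub-interval* $(k,l)$, which consists of periods $k+1,\dots,l$.

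**Definition 2.** Period $t$ is *fractional* if $x_t$ is neither $P$ nor a multiple of $B$. It is *interior* if $B\le x_t\le P-B$.

Dates $0$ and $T$ are always regeneration points. Part (a) below is the decomposition property of Akbalik and Rapine (2008). Part (b) is its analogue for whole batches.

**Property 1.** *For batch-concave costs, some optimal planning satisfies the following for all periods $i<j$.*

*(a) If $i$ and $j$ are fractional, one of the dates $i,\dots,j-1$ is a regeneration point.*

*(b) If $i$ and $j$ are interior, one of the dates $i,\dots,j-1$ is a low point.*

**Proof.** Choose an optimal planning $x$ that maximizes $\sum_tx_t^2$. Suppose that (a) or (b) fails for $i<j$. Define $x^+$ and $x^-$ by $x^\pm_i=x_i\pm\delta$ and $x^\pm_j=x_j\mp\delta$, with the other periods unchanged. The stocks at dates $i,\dots,j-1$ change by $\pm\delta$.

If (a) fails, take $\delta>0$ so small that $x_i$ and $x_j$ stay in their intervals of concavity and none of these stocks changes sign. If (b) fails, take $\delta=B$. Then (1) applies to $x_i$ and $x_j$, and each $s_t\pm B$ lies in the same closed half-line as $s_t$.

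In both cases $x^+$ and $x^-$ are plannings whose average cost is at most the cost of $x$. So both are optimal. Their average sum of squares is $\sum_tx_t^2+2\delta^2$, which contradicts the choice of $x$. □

Part (a) restricts the remainder of $X_t$ modulo $B$, and part (b) restricts the quotient. With $u,\rho,n,i$ ranging over integers, define

$$Z=\{(D_u+\rho r)\bmod B:\ 0\le u\le T,\ |\rho|\le T\},$$

$$M=\{\lfloor D_u/B\rfloor+nq+i:\ 0\le u\le T,\ |n|\le T,\ |i|\le2+\lceil Tr/B\rceil\}\cap[0,D_T/B],$$

$$S=\{mB+z:\ m\in M,\ z\in Z\}.$$

Since $r<B$ and $D_T\le TP$, we have

$$|Z|=\mathcal O(T^2),\quad |M|=\mathcal O(\min\{T^3,qT\});\qquad\text{if }r=0:\quad |Z|=\mathcal O(T),\quad |M|=\mathcal O(T^2). \tag{2}$$

**Property 2.** *The planning of Property 1 satisfies $X_t\in S$ at every date $t$.*

**Proof.** *Remainder.* Let $u\le t\le v$ be the regeneration points closest to $t$ on each side. By (a), at most one of the periods $u+1,\dots,v$ is fractional. So one of the ranges $u+1,\dots,t$ and $t+1,\dots,v$, possibly empty, has no fractional period. Each production in that range is congruent to $0$ or $r$ modulo $B$. Hence $X_t\equiv D_u+\rho r$ or $X_t\equiv D_v-\rho r$ for some $0\le\rho\le T$, and $X_t\bmod B\in Z$.

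*Quotient.* Let $k\le t\le l$ be the low points closest to $t$ on each side. Periods $k+1,\dots,l$ include at most one interior period and at most one fractional period. So one of the ranges $k+1,\dots,t$ and $t+1,\dots,l$ has no interior period.

Every production in that range lies in $[0,B)\cup(P-B,P]$. A non-fractional one equals $0$, $Q$ or $Q+r$. The fractional one, if it exists, differs from $0$ or from $Q$ by less than $B$. The total production of the range therefore differs from $nQ$ by less than $B+Tr$, for some $0\le n\le T$.

Since $|s_k|<B$ and $|s_l|<B$, the value $X_t$ differs from $D_k+nQ$ or from $D_l-nQ$ by less than $2B+Tr$. Together with $0\le X_t\le D_T$, this gives $\lfloor X_t/B\rfloor\in M$. □

## 5 Polynomial time algorithms for general costs

### 5.1 Dynamic programming algorithm

Set $F_0(0)=0$ and $F_0(X)=+\infty$ for $X\ne0$. For $t\ge1$ and $Y\in S$, let

$$F_t(Y)=h_t(Y-D_t)+\min\{F_{t-1}(X)+c_t(Y-X):\ X\in S,\ 0\le Y-X\le P\}. \tag{3}$$

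By Property 2 the optimal cost is $F_T(D_T)$, and the minimizers give an optimal planning. This already proves that the problem is polynomial.

To evaluate (3) faster we use matrix searching. A matrix $E$ with entries in a totally ordered abelian group is *Monge* if $E(i,j)+E(i',j')\le E(i,j')+E(i',j)$ for all $i<i'$ and $j<j'$. The SMAWK algorithm (Aggarwal et al., 1987) finds all row minima of an $n_1\times n_2$ Monge matrix in time $\mathcal O(n_1+n_2)$, given constant time access to the entries.

**Lemma 1.** *Let $\mathcal X$ and $\mathcal Y$ be sorted lists of total size $n$, and let $w:\mathcal X\to\mathbb R\cup\{+\infty\}$. Suppose either that $\gamma$ is concave on $[0,P]$, or that $\gamma$ satisfies (1) and all differences $Y-X$ are congruent modulo $B$. Then the values*

$$\min\{w(X)+\gamma(Y-X):\ X\in\mathcal X,\ 0\le Y-X\le P\},\qquad Y\in\mathcal Y,$$

*can all be computed in time $\mathcal O(n\log n)$.*

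**Proof.** Discard the $X$ with $w(X)=+\infty$ and build a balanced binary tree on the others. The values of $X$ allowed for a given $Y$ form an interval of the list, which is a union of $\mathcal O(\log n)$ subtrees. Assign $Y$ to these subtrees. Each subtree then defines a matrix whose rows are its assigned $Y$, whose columns are its leaves, and whose entries are all allowed. These matrices have $\mathcal O(n\log n)$ rows and columns in total.

Take $Y<Y'$ and $X<X'$ in one matrix. The numbers $Y-X$ and $Y'-X'$ lie between $Y-X'$ and $Y'-X$, and the two pairs have the same sum. Concavity, on the interval or along the progression of step $B$, gives

$$\gamma(Y-X')+\gamma(Y'-X)\le\gamma(Y-X)+\gamma(Y'-X').$$

The matrix is thus Monge once its columns are reversed, and SMAWK applies. □

### 5.2 Complexity analysis

**Theorem 1.** *Let $P$ and $B$ be constant over time, and let the storage costs be concave as in Section 3, with or without backlogging. With no condition relating the costs of different periods, an optimal planning is found in the following times.*

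| Production costs | $P$ arbitrary | $P$ multiple of $B$ |
|---|---|---|
| batch-concave | $\mathcal O(T^8\log T)$ | $\mathcal O(T^5\log T)$ |
| step-wise concave | $\mathcal O(T^6\log^2T)$ | $\mathcal O(T^4\log^2T)$ |
| step-wise linear | $\mathcal O(\min\{T^6,qT^4\})$ | $\mathcal O(T^4)$ |

**Proof.** The sets $M$ and $Z$ are built and sorted in time $\mathcal O(T^3\log T)$. The order of $S$ is the lexicographic order of $M\times Z$. We bound the time needed to evaluate (3) for one period. The theorem then follows from (2) on multiplying by $T$. Write $X=mB+z$ and $Y=m'B+z'$.

*Batch-concave costs.* Apply Lemma 1 with $\gamma=c_t$ to each pair of remainders $(z,z')$. This takes time $\mathcal O(|Z|^2|M|\log T)$.

*Step-wise concave costs.* We have

$$\lceil (Y-X)/B\rceil=m'-m+\mathbf 1_{\{z'>z\}}.$$

Split $Z$ into a lower half $Z^-$ and an upper half $Z^+$. The indicator is constant for $(z,z')\in Z^-\times Z^+$, and also for $(z,z')\in Z^+\times Z^-$. Each of these two cases is one application of Lemma 1, with $\gamma=g_t$ and $w(X)=F_{t-1}(X)-b_tm$.

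Treat $Z^-\times Z^-$ and $Z^+\times Z^+$ recursively. When a single remainder is left, the indicator is zero and Lemma 1 applies again. There are $\mathcal O(\log T)$ levels of recursion, and each takes time $\mathcal O(|Z||M|\log T)$.

*Step-wise linear costs.* Zero production contributes $F_{t-1}(Y)$ to the minimum in (3). A positive production is uniquely written $y+aB$, with $0<y\le B$ and $a\ge0$ an integer, and it uses $a+1$ batches. It is at most $P$ exactly when $y\le\theta$ and $a\le\kappa$ for one of the two pairs $(\theta,\kappa)=(B,q-1)$ and $(\theta,\kappa)=(r,q)$.

The intermediate value $W=X+y$ has remainder $z'$ and quotient $m$ or $m+1$. So it belongs to $S^+=S\cup(S+B)$. For each of the two pairs, compute for $W\in S^+$ and $Y\in S$

$$\Phi(W)=\min\{F_{t-1}(X)-p_tX:\ X\in S,\ W-\theta\le X<W\},$$

$$\Psi(Y)=\min\{\Phi(W)-b_tW/B:\ W\in S^+,\ W\equiv Y\ (\mathrm{mod}\ B),\ Y-\kappa B\le W\le Y\}.$$

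The best positive production for this pair contributes $f_t+b_t+(p_t+b_t/B)Y+\Psi(Y)$. Both $\Phi$ and $\Psi$ are minima over a window that slides along a sorted list, with one list per remainder for $\Psi$. A monotone queue computes them in total time $\mathcal O(|Z||M|)$. □

## 6 Faster algorithms for non-speculative linear costs

Throughout this section we make the following assumption.

**Assumption N.** Backlogging is forbidden, production costs are step-wise linear, and $h_t(s)=\eta_ts$ for $s\ge0$. Moreover $p_t+\eta_t\ge p_{t+1}$ and $b_t\ge b_{t+1}$ for all $t<T$. The setup costs $f_t\ge0$ are arbitrary.

**Theorem 2.** *Under Assumption N, with $P$ and $B$ constant over time, an optimal planning is found in time $\mathcal O(T^3)$ if $P$ is a multiple of $B$, and in time $\mathcal O(T^{14/3})$ for arbitrary $P$.*

Replacing $p_t$ by $p_t+\sum_{i\ge t}\eta_i$ and dropping the holding costs changes the objective by a constant. We may therefore assume that holding is free and that $p_t$ is non-increasing. If $r>0$, the quantity

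$$e_t=c_t(P)-c_t(Q)=b_t+rp_t$$

is non-increasing as well.

### 6.1 Structure of an optimal solution

Let $x^*$ be an optimal planning that minimizes $\sum_tX_t$. Every feasible postponement of production then strictly increases its cost. Parts (a) and (b) below are due to Akbalik and Rapine (2008). We prove them again because we need them together with (c).

**Property 3.** *The planning $x^*$ satisfies the following.*

*(a) If period $t$ is fractional, then $s_{t-1}=0$.*

*(b) In a sub-interval $(k,l)$, each of the periods $k+2,\dots,l$ produces $0$, $Q$ or $P$.*

*(c) If $r>0$, no production $P$ precedes a production $Q$ in the same sub-interval.*

**Proof.** Suppose that $s_{t-1}>0$, and let $i$ be the last production period before $t$. Then $s_i\ge\dots\ge s_{t-1}$.

(a) If $t$ is fractional, a small amount can be postponed from $i$ to $t$ without opening a batch. The cost does not increase, a contradiction.

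(b) Let $k+2\le t\le l$, so that $s_{t-1}\ge B$. If $x_t\notin\{0,Q,P\}$, then $B\le x_t\le Q-B$ by (a). If $x_i<B$, period $i$ is fractional, and (a) gives $s_{t-1}\le x_i<B$, which is false. So $x_i\ge B$, and we can postpone $B$ units from $i$ to $t$. The cost changes by at most $b_t-b_i+B(p_t-p_i)\le0$, a contradiction.

(c) Suppose that $x_u=P$ and $x_t=Q$ with $k<u<t\le l$. The stocks at dates $u,\dots,t-1$ are at least $B>r$. Postponing $r$ units from $u$ to $t$ is feasible and changes the cost by $e_t-e_u\le0$, a contradiction. □

**Runs.** After its first period, a sub-interval of $x^*$ therefore has the following shape.

**Definition 3.** An *$(N,j)$-run* on periods $t+1,\dots,l$, with $0\le j\le N$, has $N$ production periods. The last $j$ of them produce $P$ and the others produce $Q$. If $r=0$ we always take $j=0$. Let $n_\tau$ be the number of production periods among $\tau+1,\dots,l$. For integers $J\ge j$ and $i\ge0$, the run is *$(J,i)$-safe* if

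$$n_\tau Q+\min\{n_\tau,J\}\,r\le D_l+iB-D_\tau\qquad\text{for }\tau=t,\dots,l. \tag{4}$$

We write $A_{J,i}(t,l,N,j)$ for the least cost of a $(J,i)$-safe $(N,j)$-run on these periods, or $+\infty$ if there is none.

Fix $l,j,J,i$. The $n$-th production from the end has size $w_n=P$ if $n\le j$, and $w_n=Q$ otherwise. Start from $A(l,0)=0$ and $A(l,n)=+\infty$ for $n\neq0$. For $t<l$ set

$$A(t,n)=\min\{A(t+1,n),\ A(t+1,n-1)+c_{t+1}(w_n)\}$$

if $n\ge0$ and (4) holds for $\tau=t$ and $n_\tau=n$, and set $A(t,n)=+\infty$ otherwise. This *table* gives $A_{J,i}(t,l,N,j)=A(t,N)$ for all $t$ and all $N\ge j$, in time $\mathcal O(T^2)$.

Condition (4) does not involve the exact stock at date $l$, so one table can serve all remainders modulo $B$. The next property shows that this loses nothing inside a sub-interval.

**Property 4.** *Consider an $(N,j)$-run on periods $t+1,\dots,l$, and let $J\ge j$ and $i\ge 0$.*

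*(a) If the run is $(J,i)$-safe and $s_l\ge iB$, then $s_\tau\ge0$ for $\tau=t,\dots,l$.*

*(b) Suppose that $s_l<(i+1)B$, that $s_\tau\ge B$ for $t\le\tau<l$, and that $s_\tau\ge B+(J-j)r$ for those $\tau$ with $n_\tau>j$. Then the run is $(J,i)$-safe.*

**Proof.** Flow conservation gives

$$n_\tau Q+\min\{n_\tau,j\}\,r=D_l-D_\tau+s_l-s_\tau .$$

Since $j\le J$, condition (4) implies $s_l-s_\tau\le iB$, which proves (a).

For (b), the case $\tau=l$ is trivial. For $\tau<l$, the right side above is less than $D_l+iB-D_\tau-(s_\tau-B)$. Replacing $j$ by $J$ leaves the left side unchanged if $n_\tau\le j$. Otherwise it adds at most $(J-j)r\le s_\tau-B$. In both cases (4) holds. □

**The graph.** For $t,v,\rho\in\{0,\dots,T\}$, with only $\rho=0$ used if $r=0$, let

$$\mu_t(v,\rho)=\Big\lceil\frac{D_t-D_v+\rho r}{B}\Big\rceil,\qquad \lambda_t(v,\rho)=D_v-\rho r+B\,\mu_t(v,\rho).$$

Thus $\lambda_t(v,\rho)$ is the number in $[D_t,D_t+B)$ that is congruent to $D_v-\rho r$ modulo $B$. A *node* $(t,v,\rho,i)$ has date $t$ and *level* $\lambda_t(v,\rho)+iB$. It is a *low node* if $i=0$, and we then write $(t,v,\rho)$. It is a *relay node* if $i\ge1$. The node $(t,t,0)$ has level $D_t$.

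The *label* of date $t$ in $x^*$ is the node $(t,v,\rho,\lfloor s_t/B\rfloor)$. Here $v$ is the first regeneration point with $v\ge t$, and $\rho$ is the number of productions $P$ in periods $t+1,\dots,v$ (or $\rho=0$ if $r=0$). None of these periods is fractional, by Property 3(a). Hence the level of the label is $X_t$.

Consider an arc from a node of date $k$ and level $X$ to a node of date $l>k$ and level $Y$. It is *valid* if periods $k+1,\dots,l$ can bring the cumulative production from $X$ to $Y$, within capacity and without shortage, at a cost no greater than the length of the arc. A sub-interval $(k,l)$ of $x^*$ is *covered* if some path from the label of $k$ to the label of $l$ has length at most the cost of $x^*$ on that sub-interval.

If all arcs are valid and all sub-intervals are covered, a shortest path from $(0,0,0)$ to $(T,T,0)$ yields an optimal planning.

**Direct arcs.** Take a node $(l,v,\rho,i)$ of level $Y$, a date $k<l$ and an integer $j\ge0$. As origin take any existing node among

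$$(k,k,0),\qquad(k,v,\rho+j),\qquad(k,v,\rho+j+1),$$

and let $X$ be its level. For each $N\ge j$ such that $x=Y-NQ-jr-X$ lies in $[0,P]$, there is a *direct arc* of length

$$c_{k+1}(x)+A_{j,i}(k+1,l,N,j).$$

It is valid by Property 4(a). Since $P<2Q$, at most two values of $N$ occur for each origin.

**Proposition 1.** *Let $(k,l)$ be a sub-interval of $x^*$ whose periods $k+2,\dots,l$ form an $(N,j)$-run. It is covered by a direct arc between low nodes, with these values of $N$ and $j$.*

**Proof.** Let $(l,v,\rho)$ be the label of $l$. If $s_k=0$, the label of $k$ is $(k,k,0)$. Otherwise it is $(k,v,\rho+j+1)$ when $r>0$ and $x_{k+1}=P$, and it is $(k,v,\rho+j)$ in the remaining cases. The run is $(j,0)$-safe by Property 4(b). □

### 6.2 Case with P multiple of B

Here $\rho=j=0$. There are $\mathcal O(T^2)$ low nodes and $\mathcal O(T^3)$ direct arcs between them. Their lengths need one table for each $l$, which takes time $\mathcal O(T^3)$ in total. The graph is acyclic, so Proposition 1 gives the first bound of Theorem 2.

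### 6.3 General case

Now let $r>0$. The same construction has $\mathcal O(T^3)$ low nodes and $\mathcal O(T^5)$ arcs, so it gives an $\mathcal O(T^5)$ algorithm. To do better, we split the values of $j$ into blocks of $L$ consecutive integers. Let

$$L=\big\lceil\sqrt{\min\{q,T\}}\,\big\rceil\le q,\qquad J(j)=L\lfloor j/L\rfloor+L-1,$$

so that $J(j)$ is the largest element of the block of $j$.

A run that keeps $Lr$ extra units in stock is $(J(j),0)$-safe, and a whole block of such runs can be treated by one matrix search. Any other run passes through a stock of fewer than $L+1$ batches, and we cut it there. We use all low nodes, the relay nodes with $i\le L$, and four families of arcs.

**Family 1** consists of the direct arcs with $N=j$ that end at a low node. For a given end of level $Y$ and a given $k$, we need $Y-jP\in[D_k,D_k+B+P)$. This leaves at most two values of $j$, so there are $\mathcal O(T^4)$ arcs.

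**Family 2** consists of the direct arcs with $j=0$ that end at a relay node. There are $\mathcal O(T^4L)$ of them.

**Family 3** leads from relay nodes to low nodes. Take a low node $(l,v,\rho)$ of level $Y$, a date $\tau<l$, and integers $0\le j\le n$ with $\rho+j\le T$ and

$$B\le Y-nQ-jr-D_\tau<B+Lr. \tag{5}$$

Then $Y-nQ-jr$ is the level of a relay node $(\tau,v,\rho+j,i)$ with $1\le i\le L$. Join this node to $(l,v,\rho)$ by an arc of length $A_{j,0}(\tau,l,n,j)$.

As $0\le j\le T$, condition (5) confines $nQ$ to an interval of length $(L+T)r$. So $n$ takes at most $1+2T/q$ values, and each allows at most $L$ values of $j$. There are $\mathcal O(T^4L(1+T/q))$ arcs, and they are listed within the same time.

**Family 4** joins low nodes. Take a low node $(l,v,\rho)$, a date $k<l$, and integers $0\le j\le N$ with $\rho'=\rho+j\le T$. The origin is either $(k,v,\rho')$, in which case we put $y=0$, or $(k,k,0)$, in which case we put $y=\lambda_k(v,\rho')-D_k$. In both cases $0\le y<B$. If periods $k+2,\dots,l$ form an $(N,j)$-run, period $k+1$ must produce $aB+y$, where

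$$a=\mu_l(v,\rho)-\mu_k(v,\rho')-Nq. \tag{6}$$

This quantity lies in $[0,P]$ exactly when $0\le a\le\kappa$, with $\kappa=q$ if $y\le r$ and $\kappa=q-1$ otherwise. When it does, there is an arc of length

$$\big[f_{k+1}+b_{k+1}\lceil y/B\rceil+p_{k+1}y\big]+(b_{k+1}+p_{k+1}B)\,a+A_{J(j),0}(k+1,l,N,j). \tag{7}$$

The arcs of Families 3 and 4 are valid by Property 4(a) and $f_{k+1}\ge0$. The four families use $\mathcal O(T^2)$ tables, which are computed in time $\mathcal O(T^4)$.

**Proposition 2.** *The four families cover every sub-interval of $x^*$.*

**Proof.** Let $(k,l)$ be a sub-interval, with an $(N,j)$-run on periods $k+2,\dots,l$. Let $(l,v,\rho)$ be the label of $l$. If $N=j$, the arc of Proposition 1 belongs to Family 1.

Suppose that $N>j$. The run contains a production $Q$, so $x_{k+1}\ne P$ by Property 3(c). The label of $k$ is therefore $(k,k,0)$ or $(k,v,\rho+j)$. Also $\rho+j\le T$, since it counts distinct periods.

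If $s_\tau\ge B+Lr$ at every date $k<\tau<l$ with $n_\tau>j$, the run is $(J(j),0)$-safe by Property 4(b). An arc of Family 4 then covers the sub-interval.

Otherwise choose such a date $\tau$ with $s_\tau<B+Lr$. All $j$ productions $P$ of the run come after $\tau$. The label of $\tau$ is thus a relay node $(\tau,v,\rho+j,i)$ with $1\le i\le L$. By Property 4(b), periods $k+2,\dots,\tau$ form a $(0,i)$-safe $(N-n_\tau,0)$-run, and periods $\tau+1,\dots,l$ form a $(j,0)$-safe $(n_\tau,j)$-run. An arc of Family 2 followed by an arc of Family 3 covers the sub-interval. □

Family 4 is too large to be listed, and we search it using convexity. The next lemma is a special case of a result of Gabow and Tarjan (1984) on matroid bases with a prescribed number of elements of one colour. We give a direct proof.

**Lemma 2.** *For fixed $t,l,N,J$, the function $\varphi(j)=A_{J,0}(t,l,N,j)$ on $0\le j\le\min\{N,J\}$ is either identically $+\infty$, or finite and convex.*

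**Proof.** Describe a run by its production periods $t_1>\dots>t_N$. Condition (4) is equivalent to

$$nQ+\min\{n,J\}\,r\le D_l-D_{t_n-1}\qquad(n=1,\dots,N).$$

This is an upper bound on each $t_n$ that does not depend on $j$. So $\varphi$ is finite everywhere or nowhere. The cost of the run is $\sum_nc_{t_n}(Q)+\sum_{n\le j}e_{t_n}$.

Let $(t_n)$ be optimal for $j-1$ and let $(t'_n)$ be optimal for $j+1$. Put $u'_1=t'_1$, $u_N=t_N$, and

$$u_n=\max\{t_n,t'_{n+1}\},\qquad u'_{n+1}=\min\{t_n,t'_{n+1}\}\qquad(1\le n<N).$$

Both new sequences are strictly decreasing. They are safe, because $u_n\le\max\{t_n,t'_n\}$ and $u'_n\le t'_n$. Together they use the same multiset of periods as the two original runs.

Read both new sequences as $(N,j)$-runs. Their productions $P$ occupy the multiset

$$t_1,\dots,t_{j-1},\quad t'_1,\dots,t'_j,\quad u_j .$$

For the two original runs the multiset is the same, with $t'_{j+1}$ in place of $u_j$. Since $u_j\ge t'_{j+1}$ and $e$ is non-increasing, we obtain $2\varphi(j)\le\varphi(j-1)+\varphi(j+1)$. □

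Let $V(\cdot)$ denote the distance from a node to $(T,T,0)$.

**Lemma 3.** *Fix $k<l$, $v$ and $\kappa\in\{q-1,q\}$, and suppose that all values $V(l,v,\rho)$ are known. With $j=\rho'-\rho$ and $a$ given by (6), let*

$$G(\rho')=\min_{\rho,N}\big\{V(l,v,\rho)+(b_{k+1}+p_{k+1}B)\,a+A_{J(j),0}(k+1,l,N,j):\ 0\le j\le N,\ 0\le a\le\kappa\big\}.$$

*Then $G(0),\dots,G(T)$ can be computed in total time $\mathcal O(T^2/L)$.*

**Proof.** There are $\mathcal O(T/L)$ blocks, and we treat each block $I$ in time $\mathcal O(T)$. We have

$$NQ=\lambda_l(v,\rho)-\lambda_k(v,\rho')-aB-jr .$$

For $j\in I$ and $0\le a\le q$, the right side lies in an interval determined by $k$, $l$ and $I$, of length at most $2B+Q+Lr\le4Q$. So at most five values of $N$ need to be considered.

Fix one of them and let $I'=I\cap[0,N]$. Skip it if $I'$ is empty or if the function $\varphi$ of Lemma 2, with $t=k+1$ and $J=\max I$, is infinite. Otherwise extend $\varphi$ affinely from $I'$ to a convex function on $\mathbb Z$.

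Form a matrix with one row for each $\rho'$ and one column for each $\rho$ with $V(l,v,\rho)<+\infty$. Its entries are the following pairs, ordered lexicographically:

$$\Big(\operatorname{dist}(\rho'-\rho,I')+\operatorname{dist}(a,[0,\kappa]),\ \ V(l,v,\rho)+(b_{k+1}+p_{k+1}B)\,a+\varphi(\rho'-\rho)\Big).$$

The functions $\mu_l(v,\cdot)$ and $\mu_k(v,\cdot)$ are non-decreasing. Each term above is therefore either a function of $\rho$ alone, or a convex function of $\beta(\rho)-\beta'(\rho')$ for some non-decreasing $\beta$ and $\beta'$. Every such term satisfies the Monge inequality. So both components are Monge, and hence so is the matrix of pairs.

SMAWK finds the row minima in time $\mathcal O(T)$. The first component of an entry is zero exactly when $j\in I'$ and $0\le a\le\kappa$. A row minimum therefore gives the required constrained minimum, or shows that the row has no allowed entry. □

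**Algorithm 1** (Assumption N, $r>0$)

1. Compute the tables. Set $V(T,T,0)=0$, and $V=+\infty$ at all other nodes.
2. For $k=T-1$ down to $0$:
   - Relax the arcs of Families 1, 2 and 3 that leave nodes of date $k$.
   - For each $l>k$, each $v$ and both values of $\kappa$, compute $G$ by Lemma 3. For each $\rho'$, update $V(k,v,\rho')$ and $V(k,k,0)$ with $G(\rho')$ plus the bracket in (7), using the $y$ and $\kappa$ that belong to that origin.
3. Return $V(0,0,0)$ and the planning given by the stored minimizers.

**Complexity analysis.** The bracket in (7) does not depend on $\rho$ or $N$, so step 2 relaxes every arc of Family 4. The algorithm is thus correct by Proposition 2. Families 1 to 3 take time $\mathcal O(T^4L(1+T/q))$, and the $\mathcal O(T^3)$ calls to Lemma 3 take time $\mathcal O(T^5/L)$. By the choice of $L$, the total is

$$\mathcal O\Big(T^5\big/\sqrt{\min\{q,T\}}\Big).$$

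If $q\ge T^{2/3}$, this is $\mathcal O(T^{14/3})$. If $q<T^{2/3}$, we use instead the $\mathcal O(qT^4)$ algorithm of Theorem 1, which then takes time $\mathcal O(T^{14/3})$. This completes the proof of Theorem 2. □

## 7 Conclusion and perspectives

With a constant capacity and a constant batch size, CLSP-SW is polynomial for step-wise concave costs that vary arbitrarily over time. This answers the question of Akbalik and Rapine (2008). Under Assumption N, both of their bounds for the capacitated problem are reduced by a factor of at least $T$. Table 1 summarizes the results.

Table 1: Time complexities. The last three rows allow backlogging and arbitrary variation of the costs over time.

| Costs | Source | $P$ multiple of $B$ | $P$ arbitrary |
|---|---|---|---|
| step-wise linear, $p_t$ and $b_t$ non-increasing; non-decreasing concave storage | Akbalik and Rapine | $\mathcal O(T^4)$ | $\mathcal O(T^6)$ |
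| Assumption N (linear storage) | Theorem 2 | $\mathcal O(T^3)$ | $\mathcal O(T^{14/3})$ |
| step-wise linear; concave storage | Theorem 1 | $\mathcal O(T^4)$ | $\mathcal O(T^6)$ |
| step-wise concave; concave storage | Theorem 1 | $\mathcal O(T^4\log^2T)$ | $\mathcal O(T^6\log^2T)$ |
| batch-concave; concave storage | Theorem 1 | $\mathcal O(T^5\log T)$ | $\mathcal O(T^8\log T)$ |

Two questions remain. The tables of Section 6 can be shared between remainders only because holding costs are linear, and we do not know whether $\mathcal O(T^6)$ can be improved for concave holding costs. Also, Algorithm 1 takes time $\mathcal O(T^{9/2})$ when $q\ge T$, and the exponent $14/3$ comes from capacities of about $T^{2/3}$ batches. It would be interesting to reach $\mathcal O(T^{9/2})$ or less for every capacity.
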